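# A direct proof of the ergodic gap estimate for tested and preconditioned proximal point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Valkonen's ergodic gap descent inequality for non-linearly preconditioned proximal point methods with random, operator-valued step lengths and tests. A single identity reduces the theorem to bounds on two separate sums, one primal and one dual. All three cases of the theorem follow from it, with no preliminary gaps, auxiliary penalties, or conversion lemmas. The proof also gives a gap estimate that needs no coupling between the primal and dual weights.

## 1 Introduction

Many first-order methods for the convex–concave problem

$$
\min_x\max_y\; G(x)+J(x)+\langle Kx,y\rangle-F^*(y) \tag{S}
$$

are preconditioned forms of the proximal point method [7]. He and Yuan [6] observed this for the method of Chambolle and Pock [3]. Building on [12], Valkonen [8] studies the general iteration

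$$
0\in W_{i+1}H(u^{i+1})+V'_{i+1}(u^{i+1})+M_{i+1}(u^{i+1}-u^i). \tag{PP}
$$

Here $H$ expresses the optimality conditions, $W_{i+1}$ holds the step lengths, and $V'_{i+1}$ and $M_{i+1}$ are the non-linear and linear parts of a preconditioner. Convergence rates come from pairing (PP) with the error through a *testing operator* $Z_{i+1}$.

That theory starts from an abstract descent inequality [8, Theorem 2.1]. It culminates in the *ergodic gap descent inequality* [8, Theorem 5.5], which is the paper's main result for (S) and the basis of the stochastic block-proximal methods of [9]. We prove both theorems. The first is already just the expansion of a square, so our simplification concerns the second.

The original proof of the second theorem passes through Corollary 2.2, Theorem 4.1, and Lemmas 5.1–5.4 of [8]. The case without a gap has its own derivation. The other two cases use a joint primal–dual "preliminary gap", an index-shifted copy of it, modified penalties, and intermediate convexity conditions with placeholder terms. We know of no other proof in this generality. The later treatment of scalar step lengths in [4, Section 11.5] also realigns a joint gap, while the short argument in [11] is for a constant metric.

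We replace this chain by one identity, Lemma 3.1. In what remains after the identity, $K$ acts only on the saddle point. The primal and dual sequences can then be averaged separately, so there is nothing to realign.

Section 2 treats the abstract iteration, Section 3 derives the identity, and Section 4 proves the theorem. The printed statement in [8] has a few misprints and tacit hypotheses. We list them in Remark 4.2, and show in Appendix A that the hypotheses cannot be omitted.

The individual ingredients have precedents. The splitting of the gap into two Bregman divergences is well known; see [2, Section 4]. Subtracting the skew and strongly monotone parts from the tested operator appears, for deterministic inertial methods, in [10, Theorem 2.3]. The two boundary terms in the proof of [8, Lemma 5.4] already have the separated form that we use for every term. Our contribution is the short route from these observations to the general theorem. For recent gap estimates in another direction, with longer primal steps, see [5].

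## 2 The abstract iteration

### 2.1 Notation and setup

All Hilbert spaces are real, and $0\in\mathbb N$. For a bounded linear operator $T$, not necessarily self-adjoint or positive, we set

$$
\langle x,z\rangle_T:=\langle Tx,z\rangle,\qquad \|x\|_T^2:=\langle Tx,x\rangle .
$$

An inequality involving a set-valued map is required of every selection.

Iterates, step lengths, tests, preconditioners, and the real penalties $\Delta_{i+1}$ may all be random. Relations between random variables hold almost surely. As in [8], the expectations that occur are understood to exist and be finite.

Fix a deterministic point $\hat u$ of a Hilbert space $U$. Given iterates $u^i\in U$ and bounded linear operators $Z_{i+1},M_{i+1}$ on $U$, write

$$
d^i:=u^{i+1}-u^i,\qquad e^i:=u^i-\hat u,\qquad E_i:=\tfrac12\|e^i\|^2_{Z_{i+1}M_{i+1}} .
$$

*Throughout, $Z_{i+1}M_{i+1}$ is assumed self-adjoint for every $i\in\mathbb N$.*

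### 2.2 The basic estimate

Substituting $e^i=e^{i+1}-d^i$ in $E_i$ and expanding the square gives

$$
E_i-E_{i+1}
=\tfrac12\|d^i\|^2_{Z_{i+1}M_{i+1}}
+\tfrac12\|e^{i+1}\|^2_{Z_{i+1}M_{i+1}-Z_{i+2}M_{i+2}}
+\langle -M_{i+1}d^i,e^{i+1}\rangle_{Z_{i+1}} . \tag{2.1}
$$

**Theorem 2.1** ([8, Theorem 2.1]). *Let $\tilde H_{i+1}:U\rightrightarrows U$. Suppose for all $i\in\mathbb N$ that $0\in\tilde H_{i+1}(u^{i+1})+M_{i+1}d^i$ and*

$$
\langle \tilde H_{i+1}(u^{i+1}),e^{i+1}\rangle_{Z_{i+1}}
\ge \tfrac12\|e^{i+1}\|^2_{Z_{i+2}M_{i+2}-Z_{i+1}M_{i+1}}
-\tfrac12\|d^i\|^2_{Z_{i+1}M_{i+1}}-\Delta_{i+1}.
$$

*Then $E_{i+1}\le E_i+\Delta_{i+1}$ for all $i$, and $E_N\le E_0+\sum_{i=0}^{N-1}\Delta_{i+1}$ for all $N\ge1$.*

*Proof.* For the selection $-M_{i+1}d^i$, the hypothesis says that (2.1) is at least $-\Delta_{i+1}$. Now sum over $i$. ∎

## 3 Saddle point problems

Let $G$ and $F^*$ be convex, proper, and lower semicontinuous on Hilbert spaces $X$ and $Y$. Let $J:X\to\mathbb R$ be convex, continuous, and differentiable, and let $K:X\to Y$ be bounded and linear. For $u=(x,y)\in U:=X\times Y$, put

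$$
H(u):=\begin{pmatrix}\partial G(x)+\nabla J(x)+K^*y\\ \partial F^*(y)-Kx\end{pmatrix}.
$$

This is the operator of [8], since $\partial[G+J]=\partial G+\nabla J$ by the sum rule [1]. From now on $\hat u=(\hat x,\hat y)$ is a root of $H$, that is,

$$
\hat p:=-\nabla J(\hat x)-K^*\hat y\in\partial G(\hat x),\qquad K\hat x\in\partial F^*(\hat y). \tag{3.1}
$$

For bounded linear operators $T_i,\Phi_i$ on $X$ and $\Sigma_{i+1},\Psi_{i+1}$ on $Y$, take

$$
W_{i+1}:=\begin{pmatrix}T_i&0\\0&\Sigma_{i+1}\end{pmatrix},\qquad
Z_{i+1}:=\begin{pmatrix}\Phi_i&0\\0&\Psi_{i+1}\end{pmatrix}.
$$

We call $A_i:=\Phi_iT_i$ and $B_{i+1}:=\Psi_{i+1}\Sigma_{i+1}$ the *weights*. Given a bounded linear operator $\tilde\Gamma$ on $X$, define

$$
\Xi_{i+1}:=\begin{pmatrix}2T_i\tilde\Gamma&2T_iK^*\\-2\Sigma_{i+1}K&0\end{pmatrix},\qquad
V^J_{i+1}(u):=\begin{pmatrix}T_i(\nabla J(x^i)-\nabla J(x))\\0\end{pmatrix}.
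$$

The map $V'_{i+1}:U\to U$ is arbitrary. For numbers $L_i\ge0$, the *fundamental condition* of [8] is

$$
\begin{aligned}
c_i:={}&\tfrac12\|d^i\|^2_{Z_{i+1}M_{i+1}}-\tfrac{L_i}2\|x^{i+1}-x^i\|^2_{A_i}
+\tfrac12\|e^{i+1}\|^2_{Z_{i+1}(\Xi_{i+1}+M_{i+1})-Z_{i+2}M_{i+2}}\\
&+\langle [V'_{i+1}-V^J_{i+1}](u^{i+1}),e^{i+1}\rangle_{Z_{i+1}}
\;\ge\;-\Delta_{i+1}.
\end{aligned}\tag{CI-Γ}
$$

The next lemma computes the difference between $c_i$ and the decrease of $E_i$.

**Lemma 3.1.** *Suppose (PP) holds with the subgradients $p^{i+1}\in\partial G(x^{i+1})$ and $q^{i+1}\in\partial F^*(y^{i+1})$. Then*

$$
E_i-E_{i+1}=c_i+a_i+b_{i+1},
$$

*where the primal and dual residuals are*

$$
\begin{aligned}
a_i&:=\langle p^{i+1}+\nabla J(x^i)+K^*\hat y-\tilde\Gamma(x^{i+1}-\hat x),\,x^{i+1}-\hat x\rangle_{A_i}
+\tfrac{L_i}2\|x^{i+1}-x^i\|^2_{A_i},\\
b_{i+1}&:=\langle q^{i+1}-K\hat x,\,y^{i+1}-\hat y\rangle_{B_{i+1}} .
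\end{aligned}
$$

*Proof.* By the definitions of $V^J_{i+1}$ and $\Xi_{i+1}$, the iteration (PP) reads

$$
-M_{i+1}d^i=[V'_{i+1}-V^J_{i+1}](u^{i+1})+\tfrac12\Xi_{i+1}e^{i+1}
+W_{i+1}\begin{pmatrix}p^{i+1}+\nabla J(x^i)+K^*\hat y-\tilde\Gamma(x^{i+1}-\hat x)\\ q^{i+1}-K\hat x\end{pmatrix}.
$$

Insert this in the last term of (2.1). The terms with $L_i$ in $c_i$ and $a_i$ cancel each other. ∎

## 4 The ergodic duality gap

The gap to be estimated is

$$
\mathcal G(x,y):=\bigl([G+J](x)+\langle\hat y,Kx\rangle-F^*(\hat y)\bigr)
-\bigl([G+J](\hat x)+\langle y,K\hat x\rangle-F^*(y)\bigr).
$$

It equals $\mathcal G_X(x)+\mathcal G_Y(y)$, where

$$
\begin{aligned}
\mathcal G_X(x)&:=[G+J](x)-[G+J](\hat x)+\langle K^*\hat y,x-\hat x\rangle,\\
\mathcal G_Y(y)&:=F^*(y)-F^*(\hat y)-\langle K\hat x,y-\hat y\rangle .
\end{aligned}
$$

Both parts are non-negative by (3.1).

### 4.1 Monotonicity, convexity, and coupling conditions

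This subsection recalls the hypotheses of [8]. Let $\Gamma\ge0$ be a bounded linear operator on $X$. Let $\mathcal T$ and $\mathcal S$ be *cones* of bounded linear operators on $X$ and $Y$, meaning sets closed under multiplication by non-negative scalars. Linear subspaces are a special case.

The pointwise conditions ask, for all $A\in\mathcal T$, $B\in\mathcal S$, and all points, that

$$
\langle\partial G(x')-\partial G(x),x'-x\rangle_A\ge\|x'-x\|^2_{A\Gamma}, \tag{G-PM}
$$

$$
\langle\partial F^*(y')-\partial F^*(y),y'-y\rangle_B\ge0, \tag{F*-PM}
$$

$$
\langle\nabla J(x')-\nabla J(x),x'-x\rangle_A\ge L^{-1}\|\nabla J(x')-\nabla J(x)\|_A^2 . \tag{J-PC}
$$

Here $L\ge0$, and $L=0$ stands for the case $J=0$.

The ergodic conditions concern every $N\ge1$, all random points $x^i,y^i$, and all random $\tilde A_i\in\mathcal T$ and $\tilde B_{i+1}\in\mathcal S$ with $\sum\mathbb E[\tilde A_i]=I$ and $\sum\mathbb E[\tilde B_{i+1}]=I$. Here and below, unmarked sums run over $i=0,\dots,N-1$. The conditions are

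$$
G\Bigl(\sum\mathbb E[\tilde A_i^*x^{i+1}]\Bigr)-G(\hat x)
\le\sum\mathbb E\Bigl[\langle\partial G(x^{i+1}),x^{i+1}-\hat x\rangle_{\tilde A_i}-\tfrac12\|x^{i+1}-\hat x\|^2_{\tilde A_i\Gamma}\Bigr], \tag{G-EC}
$$

$$
J\Bigl(\sum\mathbb E[\tilde A_i^*x^{i+1}]\Bigr)-J(\hat x)
\le\sum\mathbb E\Bigl[\langle\nabla J(x^{i}),x^{i+1}-\hat x\rangle_{\tilde A_i}+\tfrac{L_i}2\|x^{i+1}-x^i\|^2_{\tilde A_i}\Bigr], \tag{J-ES}
$$

$$
F^*\Bigl(\sum\mathbb E[\tilde B_{i+1}^*y^{i+1}]\Bigr)-F^*(\hat y)
\le\sum\mathbb E\bigl[\langle\partial F^*(y^{i+1}),y^{i+1}-\hat y\rangle_{\tilde B_{i+1}}\bigr]. \tag{F*-EC}
$$

Finally, for scalars $\bar\eta_i$, there are two alternative couplings of the weights:

$$
\mathbb E[A_i]=\bar\eta_iI,\qquad \mathbb E[B_{i+1}]=\bar\eta_iI\qquad(i\ge0), \tag{CG}
$$

$$
\mathbb E[A_i]=\bar\eta_iI,\qquad \mathbb E[B_{i}]=\bar\eta_iI\qquad(i\ge1). \tag{CG*}
$$

The corresponding total weights and averages are

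$$
\begin{aligned}
\zeta_N&:=\sum_{i=0}^{N-1}\bar\eta_i,&
(\tilde x_N,\tilde y_N)&:=\zeta_N^{-1}\sum_{i=0}^{N-1}\mathbb E\bigl[(A_i^*x^{i+1},\,B_{i+1}^*y^{i+1})\bigr],\\
\zeta_{*,N}&:=\sum_{i=1}^{N-1}\bar\eta_i,&
(\tilde x_{*,N},\tilde y_{*,N})&:=\zeta_{*,N}^{-1}\sum_{i=1}^{N-1}\mathbb E\bigl[(A_i^*x^{i+1},\,B_{i}^*y^{i})\bigr].
\end{aligned}
$$

Whenever an average is used, its total weight is understood to be positive.

Since (CG\*) says nothing about $A_0$, we use with it the property

$$
\mathbb E[A_0+C]=\eta I\quad\text{for some }\eta>0\text{ and some random }C\in\mathcal T. \tag{C0}
$$

This is automatic in the settings of [8]:

- If $\mathcal T$ is a subspace, as stipulated there, take $C=\sum_{i=1}^{N-1}A_i-A_0$ and $\eta=\zeta_{*,N}$.
- If $\mathcal T=\{\sum_{j=1}^m t_jP_j: t_j\ge0\}$ for mutually orthogonal projections summing to $I$, as in the examples there, take $C=\eta I-\mathbb E[A_0]$ with $\eta$ large.

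### 4.2 The gap estimate

**Theorem 4.1** ([8, Theorem 5.5]). *In the setting of Section 3, suppose for all $i\in\mathbb N$ that $Z_{i+1}M_{i+1}$ is self-adjoint, that $A_i\in\mathcal T$ and $B_{i+1}\in\mathcal S$, and that (PP) and (CI-Γ) hold. Assume one of the following.*

1. *$\tilde\Gamma=\Gamma$, and (G-PM), (F\*-PM), (J-PC) hold. Moreover $L_i\ge L/2$, and $A_i$ is self-adjoint and positive semidefinite whenever $L_i>0$. Set $\tilde g_N:=0$.*
2. *$\tilde\Gamma=\Gamma/2$, and (G-EC), (F\*-EC), (J-ES), (CG) hold. Set $\tilde g_N:=\zeta_N\,\mathcal G(\tilde x_N,\tilde y_N)$.*
3. *$\tilde\Gamma=\Gamma/2$, and (G-EC), (F\*-EC), (J-ES), (F\*-PM), (CG\*), (C0) hold. Set $\tilde g_N:=\zeta_{*,N}\,\mathcal G(\tilde x_{*,N},\tilde y_{*,N})$.*

*Then, for $N\ge1$,*

$$
\mathbb E\Bigl[\tfrac12\|u^N-\hat u\|^2_{Z_{N+1}M_{N+1}}\Bigr]+\tilde g_N
\le\mathbb E\Bigl[\tfrac12\|u^0-\hat u\|^2_{Z_1M_1}\Bigr]+\sum_{i=0}^{N-1}\mathbb E[\Delta_{i+1}]. \tag{DI-G}
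$$

*Proof.* Sum Lemma 3.1 over $i$, use $c_i\ge-\Delta_{i+1}$, and take expectations. It remains to show

$$
\sum\mathbb E[a_i]+\sum\mathbb E[b_{i+1}]\ge\tilde g_N. \tag{4.1}
$$

*Case 1.* By (3.1) and (F\*-PM), $b_{i+1}\ge0$. Put $g:=\nabla J(x^i)-\nabla J(\hat x)$ and $s:=x^{i+1}-x^i$. Since $\nabla J(x^i)+K^*\hat y=g-\hat p$, (G-PM) gives

$$
a_i\ge\langle g,x^i-\hat x\rangle_{A_i}+\langle g,s\rangle_{A_i}+\tfrac{L_i}2\|s\|^2_{A_i}.
$$

If $L_i=0$, then $J=0$ and the right-hand side vanishes. Otherwise (J-PC) and $L\le2L_i$ bound it below by $\frac1{2L_i}\|g+L_is\|_{A_i}^2\ge0$. This proves (4.1).

*Case 2.* Suppose that $\sum\mathbb E[A_i]=\zeta I$ with $\zeta>0$, and let $\tilde x:=\zeta^{-1}\sum\mathbb E[A_i^*x^{i+1}]$. By linearity,

$$
\langle K^*\hat y,\tilde x-\hat x\rangle=\zeta^{-1}\sum\mathbb E\bigl[\langle K^*\hat y,x^{i+1}-\hat x\rangle_{A_i}\bigr].
$$

Adding (G-EC) and (J-ES) with $\tilde A_i=A_i/\zeta$ gives

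$$
\zeta\,\mathcal G_X(\tilde x)\le\sum\mathbb E[a_i]. \tag{4.2}
$$

Likewise, if $\sum\mathbb E[B_{i+1}]=\zeta'I$ with $\zeta'>0$, and $\tilde y:=(\zeta')^{-1}\sum\mathbb E[B_{i+1}^*y^{i+1}]$, then linearity and (F\*-EC) give

$$
\zeta'\,\mathcal G_Y(\tilde y)\le\sum\mathbb E[b_{i+1}]. \tag{4.3}
$$

Under (CG) we have $\zeta=\zeta'=\zeta_N$, and the sum of these two inequalities is (4.1).

*Case 3.* We did not use (PP) in deriving (4.2) and (4.3), so they hold for the residuals of arbitrary points, subgradients, and weights in the cones. Applying them with $A_0$ and $B_N$ replaced by zero gives

$$
\sum_{i=1}^{N-1}\mathbb E[a_i+b_i]\ge\tilde g_N .
$$

The two omitted terms are non-negative. Indeed, $b_N\ge0$ by (F\*-PM). For $a_0$, apply (4.2) to the points $x^0,x^1,\hat x,\hat x$, the subgradients $p^1,\hat p,\hat p$, and the weights $A_0,0,C$. The three residuals are $a_0,0,0$, so $\mathbb E[a_0]\ge0$ because $\mathcal G_X\ge0$. This proves (4.1). ∎

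**Remark 4.2** (Comparison with the printed statement).

(a) We have corrected three misprints. The third case of [8, Theorem 5.5] cites (CG), while its proof uses (CG\*). Condition (CG) is printed for $i\ge1$, although $\zeta_N$ contains $\bar\eta_0$ and the proof uses it at $i=0$. The gap is printed with $F(\hat y)$ for $F^*(\hat y)$.

(b) The conditions on $L_i$ and $A_i$ in case 1 are absent from the printed statement, but the original proof uses them. It invokes [8, Theorem 4.1], where $L_i=L/2$ and Cauchy's inequality is applied in $\langle\cdot,\cdot\rangle_{A_i}$. Without them the claim is false (Example A.1).

(c) In case 3 we do not need the assumption (G-PM) with $\Gamma=0$ made in [8]. Property (C0) has to be stated only because we allow arbitrary cones, for which it cannot be dropped (Example A.2).

**Remark 4.3** (Uncoupled weights). Inequalities (4.2) and (4.3) do not require $\zeta=\zeta'$. In case 2 we may therefore replace (CG) by $\sum\mathbb E[A_i]=\zeta I$ and $\sum\mathbb E[B_{i+1}]=\zeta'I$ for any $\zeta,\zeta'>0$. Then (DI-G) holds with

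$$
\tilde g_N=\zeta\,\mathcal G_X(\tilde x)+\zeta'\,\mathcal G_Y(\tilde y)\ge\min\{\zeta,\zeta'\}\,\mathcal G(\tilde x,\tilde y).
$$

Positive scalar weights always meet this requirement.

### 4.3 A primal–dual example

**Example 4.1** (Accelerated Chambolle–Pock method [3]). Let $J=0$, and let $G$ be strongly convex with factor $\gamma\ge0$. Choose $\tau_0,\sigma_0>0$ with $\tau_0\sigma_0\|K\|^2\le1$, and set

$$
\omega_i:=(1+\gamma\tau_i)^{-1/2},\qquad \tau_{i+1}:=\omega_i\tau_i,\qquad \sigma_{i+1}:=\sigma_i/\omega_i .
$$

The method is (PP) with $T_i=\tau_iI$, $\Sigma_{i+1}=\sigma_{i+1}I$, $V'_{i+1}=0$, and

$$
M_{i+1}=\begin{pmatrix}I&-\tau_iK^*\\-\sigma_iK&I\end{pmatrix}.
$$

For $i=0,\dots,N-1$, average the $x^{i+1}$ with weights $\tau_i^{-1}$ and the $y^{i+1}$ with weights $\tau_{i+1}^{-1}$. The gap at these averages is $O(1/N)$, and $O(1/N^2)$ if $\gamma>0$. These are the known rates, obtained here without shifting indices.

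*Proof of convergence.* Take $\Phi_i=\tau_i^{-2}I$, $\Psi_{i+1}=(\tau_0\sigma_0)^{-1}I$, $\tilde\Gamma=\gamma I/2$, and $L_i=0$. Then $A_i$ and $B_i$ both equal $\tau_i^{-1}$ times the identity, and $Z_{i+1}M_{i+1}$ is self-adjoint and positive semidefinite. The operator $Z_{i+1}(\Xi_{i+1}+M_{i+1})-Z_{i+2}M_{i+2}$ is skew-adjoint, so (CI-Γ) holds with $\Delta_{i+1}=0$.

For the cones $[0,\infty)I$ and $\Gamma=\gamma I$, the ergodic conditions follow from (strong) convexity and Jensen's inequality. As $\tau_i$ is non-increasing, Remark 4.3 bounds the gap by $E_0/\sum\tau_i^{-1}$. Finally,

$$
\tau_{i+1}^{-1}-\tau_i^{-1}=\frac{\gamma}{1+\sqrt{1+\gamma\tau_i}}\ge\frac{\gamma}{1+\sqrt{1+\gamma\tau_0}},
$$

which gives both rates. ∎

## Conclusion

The decrease of the tested distance exceeds the left-hand side of the fundamental condition by exactly one primal and one dual residual. Monotonicity makes each residual non-negative, and ergodic convexity bounds each of the two sums by its own part of the gap. The coupling conditions serve only to give the two parts the same coefficient.

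## Appendix A. Necessity of the tacit hypotheses

In both examples let $X=\mathbb R^2$, $Y=\mathbb R$, and $\mathcal S=\mathbb R$. Let $G$, $F^*$, $K$, $\Gamma$, $\hat u$, and $y^0$ be zero. Take $Z_{i+1}=M_{i+1}=I$, $\Sigma_{i+1}=1/2$, and $V'_{i+1}=V^J_{i+1}$. Then $y^i=0$,

$$
x^{i+1}=x^i-T_i\nabla J(x^i),\qquad c_i=\tfrac12\|x^{i+1}-x^i\|^2_{I-L_iT_i}.
$$

All choices below have $c_i\ge0$. With $\Delta_{i+1}=0$, (DI-G) would therefore imply $\|x^N\|\le\|x^0\|$.

**Example A.1** (Case 1). Let $J(x)=\frac12\|x\|^2$ and $x^0\neq0$, and let $\mathcal T$ contain all linear operators. Conditions (G-PM), (F\*-PM), and (J-PC) hold with $L=1$. Nevertheless each of the following choices increases the norm.

| $T_i$ | $L_i$ | Hypothesis that fails | $\Vert x^1\Vert/\Vert x^0\Vert$ |
|---|---|---|---|
| $3I$ | $0$ | $L_i\ge L/2$ | $2$ |
| $-I$ | $1/2$ | $A_i$ positive semidefinite | $2$ |
| rotation by $\pi/2$ | $1/2$ | $A_i$ self-adjoint | $\sqrt2$ |

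**Example A.2** (Case 3 for a general cone). Let $J(x)=\frac12(x_1+x_2)^2$ and $L_i=2$. Let $P$ be the orthogonal projection onto the first coordinate, and $\mathcal T=\{sI+tP:s,t\ge0\}$.

Weights in $\mathcal T$ whose expectations sum to $I$ are almost surely scalar. Hence (J-ES) follows from Jensen's inequality and

$$
J(x)=\langle\nabla J(z),x\rangle+J(x-z)-J(z)\le\langle\nabla J(z),x\rangle+\|x-z\|^2 .
$$

Take $T_0=P/2$ and $T_i=I/2$ for $i\ge1$. Then (G-PM) and all hypotheses of case 3 except (C0) hold. From $x^0=(0,2)$ we get $x^1=(-1,2)$ and $x^2=(-\frac32,\frac32)$. Thus $\|x^2\|^2=\frac92>4=\|x^0\|^2$.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications, *SIAM J. Optim.* 28 (2018). arXiv:1706.04957.

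[3] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011), 120–145.

[4] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*. arXiv:2001.00216.

[5] S. Dai and M. Yan, Unified ergodic primal-dual gap rates with unhalved primal stepsizes, 2026. arXiv:2606.21482.

[6] B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, *SIAM J. Imaging Sci.* 5 (2012), 119–149.

[7] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.

[8] T. Valkonen, Testing and non-linear preconditioning of the proximal point method, *Appl. Math. Optim.* 82 (2020), 591–636. Numbering and comments refer to arXiv:1703.05705, revision dated 2018-08-23.

[9] T. Valkonen, Block-proximal methods with spatially adapted acceleration, *Electron. Trans. Numer. Anal.* 51 (2019). arXiv:1609.07373.

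[10] T. Valkonen, Inertial, corrected, primal-dual proximal splitting, *SIAM J. Optim.* 30 (2020). arXiv:1804.08736.

[11] T. Valkonen, First-order primal-dual methods for nonsmooth nonconvex optimisation. arXiv:1910.00115.

[12] T. Valkonen and T. Pock, Acceleration of the PDHGM on strongly convex subspaces. arXiv:1511.06566.
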